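# Locating a Point in Space When Most Directions Are Lies

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner searches for an unknown point in the unit ball of a Euclidean space of dimension $d\ge2$, possibly infinite. Each query is answered with a direction. With probability at least $p$, this direction is within a fixed angle $\theta\in(0,\pi/2)$ of the true one. Otherwise it is arbitrary. We count the queries made until one falls within distance $\epsilon$ of the point. On the line, such answers can be useless as soon as $p\le1/2$.

We find the exact threshold in every higher dimension. It is $1/4$ for $\theta<\pi/6$, $1/3$ for $\pi/6\le\theta<\pi/4$, and $1/2$ for larger angles. Above the threshold the cost is $\log(1/\epsilon)$ or $\log^2(1/\epsilon)$, up to doubly logarithmic factors. At or below it the cost is $\epsilon^{-D+o(1)}$ with $D>0$. We characterize $D$ geometrically and determine it up to absolute constant factors for all $d$, $\theta$ and $p$. For fixed $\theta$ and $p$ it stays bounded as the dimension grows, and at $p=1/2$ it never exceeds one. A single learner attains the upper bounds without knowing $\theta$ or $p$. All bounds concern queries, not computation.

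**Keywords:** Stochastic Point Location, Searching with Lies, List Decoding, Query Complexity.

## 1. Introduction

Suppose that a robot seeks a point and keeps asking an unreliable guide which way to go. Raghunath, Oommen and Kuipers (1997) showed that on the line it can succeed even if the guide is usually wrong. A guide who errs with a fixed probability above one half is a teacher whose answers need only be reversed. Their motivation was to learn the parameters of optimization algorithms.

With two or more parameters, a wrong direction has no useful opposite. A liar can instead maintain several consistent stories about where the point lies, and split each story into new ones as the robot approaches. The question is whether a minority of roughly correct answers can still guide the search.

We show that it can, and we determine the cost. The learner gains from viewing the competing stories from the side, since each must receive its share of the answers at every viewpoint. When the correct answers are accurate to better than $30^\circ$, nearly three quarters of all answers may be lies and the search remains polylogarithmic. Beyond the threshold, the liar can hide the point in a set of positive dimension. The largest such dimension is exactly the exponent of the search cost.

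## 2. The Stochastic Point Location Problem in Space

We work in $\mathbb R^d$ with $2\le d\le\infty$, where $d=\infty$ means $\ell^2$. The target $\lambda^\star$ lies in the closed unit ball. Fix $0<\theta<\pi/2$ and $0<p\le1$, and write $\alpha=\cos\theta$. A query is any point $x$, and an answer is a unit vector $u$. The answer is *correct for $y$ at $x$* if

$$\langle u,y-x\rangle\ge\alpha|y-x|.$$

Given the past and the current query, the environment must answer correctly for $\lambda^\star$ with probability at least $p$. It is otherwise unrestricted. In particular, it chooses both its lies and the errors in its correct answers.

For example, let $F$ be a contraction with factor $\sin\theta$ and fixed point $\lambda^\star$. Then the direction of $F(x)-x$ is correct. Our upper bounds therefore apply to corrupted fixed-point iterations, including gradient descent on smooth, strongly convex functions.

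When $p\le1/2$, the environment can support two targets equally, so the learner cannot name a single one. We define $Q(\epsilon)$ as the least $n$ such that some randomized learner, for every target and environment, places one of its first $n$ queries within $\epsilon$ of $\lambda^\star$ with probability at least $2/3$. Put

$$p^*(\theta)=\begin{cases}1/4,&0<\theta<\pi/6,\\ 1/3,&\pi/6\le\theta<\pi/4,\\ 1/2,&\pi/4\le\theta<\pi/2.\end{cases}$$

Adapting the terminology of Raghunath et al., we call the environment *Informative* if $p>p^*(\theta)$ and *Deceptive* otherwise. For $p\le1/2$, define $z_p\ge0$ by $\Pr(G\ge z_p)=p$, where $G$ is standard normal. Set

$$\ell=\ln\frac1{\sin^2\theta},\qquad \Delta=\frac{\cos^2\theta+z_p^2}{\ell}.$$

| Environment | $Q(\epsilon)$ |
|---|---|
| $p>\max\{p^*(\theta),1/3\}$ | $\log(1/\epsilon)$ |
| $\theta<\pi/6$ and $1/4<p\le1/3$ | $\log^2(1/\epsilon)$ |
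| $p\le p^*(\theta)$ | $\epsilon^{-D+o(1)}$, with $D\asymp\min\{d,\Delta\}$ |

Table 1: The results of Theorems 1–3. The first two rows hold up to a factor $O((\log\log(1/\epsilon))^2)$.

The symbol $\asymp$ hides absolute constants. Asymptotics in $\epsilon$ are for fixed $d$, $\theta$, $p$ and failure probability.

## 3. Related Work

Oommen (1997) studied stochastic point location on the line with $p>1/2$. Sharp query bounds in that setting are given by Burnashev and Zigangirov (1974) and Dereniowski, Łukasiewicz and Uznański (2021). Raghunath et al. (1997) and Glimsdal and Granmo (2019) treat a deceptive environment on the line whose error probability is constant. Our environment promises only a lower bound on its truthfulness. On the line, with $p\le1/2$, it could simply toss a coin.

Emamjomeh-Zadeh, Kempe and Singhal (2016) allow adversarial lies in graph search, provided $p>1/2$. Deligkas, Mertzios and Spirakis (2017) prove a linear lower bound for deterministic search when the answers are divided equally between two targets. Bouchard et al. (2020) study travel cost under truthful angular hints. Hand, Lee and Voroninski (2015) recover random locations from exact directions of which a small fraction is corrupted.

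The idea of keeping several candidates when most data are corrupt comes from list-decodable learning (Balcan, Blum & Vempala, 2008; Charikar, Steinhardt & Valiant, 2017). Diakonikolas et al. (2024) apply it to optimization under noise that is independent of the query. Our lies may depend on the query and on the whole history. We know of no earlier determination of the threshold or the exponent in this setting.

Several of our tools are classical. Weighting pairs by a negative power of their distance, and projecting a set that avoids a cone, come from geometric measure theory (Mattila, 1995). The Gaussian shift inequality in Lemma 10 is familiar from lattices (Banaszczyk, 1993; Regev & Stephens-Davidowitz, 2017). Lemma 9 uses the energy-increment argument of regularity lemmas.

## 4. Point Location by Exploring and Pruning

The learner generates candidates by trusting the answers for a few steps. It then discards candidates by querying points at which the environment cannot support them all.

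### 4.1 Notations and Definitions

A set is *$h$-separated* if its distinct points are at distance at least $h$. A set $S$ is *confusable* if for every $x$ there is a distribution $\pi_x$ of answers that, for each $y\in S$, is correct for $y$ at $x$ with probability at least $p$. Subsets and similar copies of confusable sets are confusable.

Let $N(\eta)$ be the largest size of an $\eta$-separated confusable subset of the unit ball. Define

$$D=\inf_{0<\eta<1}\frac{\ln N(\eta)}{\ln(1/\eta)}.$$

An answer $u$ is *$\rho$-correct* for $y$ at $x$ if

$$\langle u,y-x\rangle\ge\alpha|y-x|-2\rho.$$

An answer that is correct for $\lambda^\star$ is $\rho$-correct for every point within $\rho$ of $\lambda^\star$.

A *$(\rho,\gamma)$-test* for a finite set $T$ consists of a point $x$ and a probability vector $w$ on $T$ such that every answer at $x$ is $\rho$-correct for a subset of weight at most $p-\gamma$. A test remains a test if we decrease $\rho$ or $\gamma$, or add points of weight zero. Scaling the space by $r$ replaces $\rho$ by $r\rho$.

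**Lemma 1.** *Let $\beta=\max\{\sin\theta,1/\sqrt2\}$. If $|y-c|\le r$ and $u$ is correct for $y$ at $c$, then $y$ is within $\beta r$ of $c+r\sqrt{1-\beta^2}\,u$. Consequently $N(\eta)$ is finite, and $D\le\ln(1/p)/\ln(1/\beta)$.*

*Proof.* Put $a=\sqrt{1-\beta^2}\le\alpha$ and $t=|y-c|/r$. The squared distance in question, divided by $r^2$, is at most $t^2-2a^2t+a^2$. This convex function is at most $\beta^2$ at both $t=0$ and $t=1$.

At any point, some answer is correct for at least a fraction $p$ of a given finite confusable set. If the set lies in the unit ball, repeating this $n$ times puts a fraction $p^n$ of it in a ball of radius $\beta^n$. Hence $N(\eta)\le p^{-n}$ whenever $2\beta^n<\eta$. ∎

**Lemma 2.** *For each $\eta\in(0,1)$ there are $\rho,\gamma>0$ such that every $\eta$-separated set of $N(\eta)+1$ points in the unit ball has a $(\rho,\gamma)$-test. Moreover, sufficiently small changes of $\theta$ and $p$ do not increase $N(\eta)$.*

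*Proof.* Such a set $T$ is not confusable, so at some $x$ no suitable $\pi_x$ exists. Each answer at $x$ is correct for one of the finitely many subsets of $T$. By the minimax theorem, there are weights $w$ and $\gamma_T>0$ such that every subset arising in this way has weight at most $p-\gamma_T$.

For each subset $U$ of greater weight,

$$\sup_{|u|=1}\ \min_{y\in U}\big(\langle u,y-x\rangle-\alpha|y-x|\big)<0.$$

Indeed, the supremum is attained, since only the projection of $u$ onto the span of $T-x$ matters. Thus $(x,w)$ is a $(2\rho_T,\gamma_T)$-test for some $\rho_T>0$. It remains a $(\rho_T,\gamma_T)$-test when each point of $T$ moves by less than $\rho_T$.

Up to orthogonal maps, all the sets in question lie in one finite-dimensional subspace, where they form a compact family. A finite subcover gives $\rho$ and $\gamma$. These finitely many tests retain positive margins under small changes of $\theta$ and $p$. A set with a test is not confusable, so the last assertion follows. ∎

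### 4.2 Construction of the Learning Scheme

The scheme has parameters $\rho,\gamma,\delta\in(0,1)$. Let $h_j=2^{-j-1}$, and choose $n$ with $\beta^n\le\rho/4$. The scheme maintains a list $L_j$ that should contain a point within $2h_j$ of $\lambda^\star$. Initially $L_0=\{0\}$. Epoch $j\ge1$ has three steps.

1. *Exploring.* From each point of $L_{j-1}$, make $\lceil p^{-n}\ln(4j^2/\delta)\rceil$ walks. A walk starts with radius $2h_{j-1}$ and applies the move of Lemma 1 $n$ times, making one query for each move. The endpoints of norm at most 2 are the candidates.

2. *Pruning.* While the candidates have a $(\rho h_j,\gamma)$-test $(x,w)$, query $x$ a total of $\lceil\gamma^{-2}\ln(4i^2/\delta)\rceil$ times, where this is the $i$th test of the entire run. Delete every candidate for which at most a fraction $p-\gamma$ of these answers is $\rho h_j$-correct.

3. *Thinning.* Let $L_j$ be a maximal $h_j$-separated set of surviving candidates. Query each of its points.

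Call a set *irreducible at scale $h$* if it is $h$-separated, lies in the ball of radius 2, and has no $(\rho h,\gamma)$-test. Every $L_j$ with $j\ge1$ is irreducible at scale $h_j$.

**Lemma 3.** *With probability at least $1-\delta$, every $L_j$ has a point within $2h_j$ of $\lambda^\star$. If $J\ge2$ and $|L_j|\le B$ for all $j\le J$, the first $J$ epochs use $O(JB\log^2(JB))$ queries.*

*Proof.* Suppose that $L_{j-1}$ has the stated property. A walk from the relevant point receives only correct answers with conditional probability at least $p^n$. It then ends within $\rho h_j$ of $\lambda^\star$. All these walks fail with probability at most $\delta/(4j^2)$.

Fix one successful candidate. The number of correct answers in a test dominates a binomial variable with success probability $p$. By Hoeffding's inequality, the $i$th test deletes this candidate with probability at most $\delta/(4i^2)$. If it survives, thinning leaves a point within $(1+\rho)h_j$ of the target. The failure probabilities sum to less than $\delta$.

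Averaging with the weights $w$ shows that every test deletes a candidate. There are $O(JB\log J)$ candidates in total, which gives the query bound. ∎

**Theorem 1.** *For all $d$, $\theta$ and $p$ as in Section 2, we have $Q(\epsilon)=\epsilon^{-D+o(1)}$ and $N(\epsilon)=\epsilon^{-D+o(1)}$.*

*Proof.* Choose the target uniformly from a largest $3\epsilon$-separated confusable set, and answer each query $x$ from $\pi_x$. The answers reveal nothing about the choice. Each query is within $\epsilon$ of at most one possible target, so

$$Q(\epsilon)\ge\tfrac23N(3\epsilon)\ge\tfrac23(3\epsilon)^{-D}.\tag{1}$$

For the upper bound, fix $\eta$ and take $\rho,\gamma$ from Lemma 2. Let $L$ be irreducible at scale $h$. By scaling:

> (∗) In a ball of radius $r\ge h$, every $\eta r$-separated subset of $L$ has at most $N(\eta)$ points.

The part of $L$ in such a ball is therefore covered by $N(\eta)$ balls of radius $\eta r$. Also, a ball of radius $h$ contains at most $N(\eta)$ points of $L$. Iterating from radius 2 gives

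$$|L|=O\big(h^{-\ln N(\eta)/\ln(1/\eta)}\big).$$

Apply Lemma 3 with $J=\lceil\log_2(1/\epsilon)\rceil$, and choose $\eta$ to approach the infimum defining $D$. Together with (1), this proves both statements. ∎

## 5. Convergence in an Informative Environment

Lemma 4 finds viewpoints that spread out two, three or four candidates. Lemma 5 uses them to bound the lists, and Lemma 6 supplies the lower bounds needed for Theorem 2.

**Lemma 4.** *Let $k\in\{2,3,4\}$ and $\phi<\pi/(k-1)$. There is $c\in(0,1)$ with the following property. For every $h$-separated set of $k$ points, some point at distance at least $ch$ from all of them sees them at pairwise angles greater than $\phi$. For $k=4$, we assume that the points $a,a',y,y'$ satisfy*

$$|y-a|,\ |y'-a|\ge|a-a'|/c,\qquad \angle yay'\ge\pi/3.\tag{2}$$

*Proof.* For two points, use their midpoint.

For an acute triangle, use its incenter. The three angles there exceed $\pi/2$. The two largest angles of the triangle exceed $\pi/4$, so the inradius is at least $h/(2\cot(\pi/8))$. For any other triple, some vertex has angle $\psi\in[\pi/2,\pi]$. Move a distance $ch$ from that vertex along the bisector, or along a perpendicular if $\psi=\pi$. The resulting angles are within $2\arcsin c$ of $\psi$, $\pi-\psi/2$ and $\pi-\psi/2$, all of which are at least $\pi/2$.

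For four points, take a plane containing $a$ and $a'$. Its directions at angle less than $\pi/3$ from $y-a$ or $y'-a$ lie in two open arcs of length $2\pi/3$. Call the directions outside these arcs *free*. They form at most two closed arcs, of total length at least $2\pi/3$.

We claim that two free directions, at least $\pi/3$ apart, lie in one closed half-plane bounded by the line $aa'$. If a direction along this line is free, pair it with a free direction at least $\pi/3$ away. One exists because the free set is closed and has length at least $2\pi/3$. Otherwise, use the endpoints of a free arc of length $\pi/3$.

Fix a small $\zeta>0$. Move each of the two directions by at most $\zeta$ into that half-plane, so that each makes an angle of at least $\zeta$ with the line. Some point $x$ of the plane sees $a$ and $a'$ in these two directions. All angles of the triangle $aa'x$ are at least $\zeta$. By the law of sines, $|x-a|$ and $|x-a'|$ lie between $|a-a'|\sin\zeta$ and $|a-a'|/\sin\zeta$.

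For small $c$, condition (2) implies that $y$ and $y'$ are at distance at least $h$ from $x$, in directions within $\zeta$ of $y-a$ and $y'-a$. All six angles at $x$ are thus at least $\pi/3-2\zeta>\phi$. ∎

**Lemma 5.** *For sufficiently small fixed $\rho,\gamma$, every irreducible set $L$ at scale $h\le1/2$ satisfies:*

- *$|L|\le1$ if $p>1/2$;*
- *$|L|\le2$ if $p>1/3$ and $\theta<\pi/4$;*
- *$|L|=O(\log(1/h))$ if $p>1/4$ and $\theta<\pi/6$.*

*Proof.* Let $k=2,3,4$ in the respective cases. Choose $\theta'>\theta$ with $2\theta'<\pi/(k-1)$, and apply Lemma 4 with $\phi=2\theta'$. Require

$$\rho\le c(\cos\theta-\cos\theta')/2,\qquad \gamma\le p-1/k.$$

At the viewpoint given by the lemma, an answer that is $\rho h$-correct for one of the $k$ points is within $\theta'$ of its direction. No answer is therefore $\rho h$-correct for two of them, and uniform weights give a test. This settles the first two cases. In the third, it shows that $L$ contains no configuration (2).

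In that case, group the points of $L$ according to whether their nearest-neighbor distance lies in $[r,2r)$, for $r=h,2h,4h,\ldots$. There are $O(\log(1/h))$ groups, and the group for $r$ is $r$-separated.

Suppose that a group has three points at mutual distances at least $2r/c$. Their triangle has an angle of at least $\pi/3$, say at $a$. Adding the nearest neighbor $a'$ of $a$ gives (2), a contradiction. Each group is thus covered by two balls of radius $2r/c$. Take $\rho,\gamma$ small enough for Lemma 2 with $\eta=c/2$. By (∗), each group has at most $2N(c/2)$ points. ∎

**Lemma 6.** *For every $p$, $Q(\epsilon)=\Omega(\log(1/\epsilon))$. If $p\le1/3$, then $Q(\epsilon)=\Omega(\log^2(1/\epsilon))$.*

*Proof.* Let $K=8/\sin\theta$, let $e$ be a unit vector, and let $m$ be the largest integer with $K^{-3m}\ge4\epsilon$. For $r\in\{K^{-2},K^{-4},\ldots,K^{-2m}\}$ and independent random signs $\xi_1,\ldots,\xi_m$, put

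$$c_i=r\Big(1+\sum_{l\le i}\xi_lK^{-l}\Big)e,\qquad y=c_m.$$

Let $B_i$ be the closed ball of radius $rK^{-i}/2$ about $c_i$.

A teacher for $y$ answers a query $x$ as follows. It reads the signs in order, stops at the first $i$ with $x\notin B_i$, and points toward $c_i$. This is correct because

$$|y-c_i|\le2rK^{-i-1}\le|x-c_i|\sin\theta.$$

If there is no such $i$, it points toward $y$.

The two possibilities for $B_i$, given the earlier signs, are disjoint. So each sign read for the first time stops the reading with probability at least $1/2$. A query thus reads at most two new signs in expectation. A query within $\epsilon$ of $y$ lies in every $B_i$ and reads all $m$ signs. Hence $Q(\epsilon)\ge m/3$.

For the second bound, build independent points $y_1,\ldots,y_m$ in this way, using $r=K^{-2t}$ for $y_t$. At a query $x$, the answer $-x/|x|$ is correct for all $y_t$ with $K^{-2t}\le|x|/K$. The answer $e$ is correct for all $y_t$ with $K^{-2t}\ge K|x|$. At most one index remains, and it is determined by $x$. Its teacher supplies a third answer. Replace any undefined answer by $e$, and choose uniformly among the three.

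This single environment is valid for every $y_t$ when $p\le1/3$. A successful learner must therefore come within $\epsilon$ of at least $2m/3$ of these points in expectation. A query within $\epsilon$ of $y_t$ consults teacher $t$ and reads all its signs. So at least $2m^2/3$ signs are read in expectation, and $Q(\epsilon)\ge m^2/3$. ∎

**Theorem 2.** *Suppose that $p>p^*(\theta)$. Let $a=1$ if $p>1/3$, and $a=2$ otherwise. Then*

$$\Omega\big(\log^a(1/\epsilon)\big)\le Q(\epsilon)\le O\big(\log^a(1/\epsilon)\,(\log\log(1/\epsilon))^2\big).$$

*Proof.* One of the cases of Lemma 5 applies, and the third is needed only when $p\le1/3$. Combine it with Lemmas 3 and 6. ∎

## 6. Convergence in a Deceptive Environment

By Theorem 1, it remains to estimate $D$. Lemma 7 constructs large confusable sets. Lemmas 1 and 8 give matching upper bounds when $p$ is bounded away from $1/2$. The range near $1/2$ requires a different argument, which occupies Lemmas 9–11.

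### 6.1 Sets in Which the Liar Can Hide the Point

Let $\sigma_n$ be the normalized measure of a cap of angular radius $\theta$ on the unit sphere of $\mathbb R^n$.

**Lemma 7.**

*(a) If $p\le1/\lceil\pi/(2\theta)\rceil$, then $D\ge1$.*

*(b) If $\theta<\pi/6$ and $p\le1/4$, then $D\ge\ln q/\ln(2q/\theta^2)$, where $q=\lfloor1/p\rfloor-2$.*

*(c) If $d<\infty$ and $p\le\sigma_d$, then $D=d$. For every $d$ and every $p\le1/2$, we have $D\ge\min\{d,\lfloor z_p^2/\ell\rfloor\}$.*

*Proof.* In each case we exhibit a confusable set and use $N(\epsilon)=\epsilon^{-D+o(1)}$.

(a) The directions from any point to a line lie in a half-circle. They are covered by $\lceil\pi/(2\theta)\rceil$ answers. Choosing uniformly among these answers shows that the line is confusable.

(b) Let $\tau=\theta^2/(2q)$. Construct a Cantor set in a unit segment by replacing each interval with $q$ equally spaced subintervals of relative length $\tau$, including one at each end. Intervals of level $j$ have length $\tau^j$. The gaps between them are at least $\tau^{j-1}/(2q)$.

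Consider a query at distance $h$ from the line. The two answers parallel to the line cover all its points outside a window of length at most $2h/\theta$. If $h=0$, they cover everything. Otherwise, one answer covers any interval of length at most $2\theta h$.

Let $j$ be the first level with $\tau^j\le2\theta h$. If $j\ge2$, the gaps at level $j-1$ exceed $\theta h/(q\tau)=2h/\theta$. So the window meets at most one interval of level $j-1$, and at most $q$ intervals of level $j$. The latter conclusion is immediate when $j\le1$.

Thus $q+2$ answers cover the Cantor set from every point. It is confusable, and $N(\tau^j)\ge q^j$ for all $j$.

(c) If $p\le\sigma_d$, uniformly random answers make the entire ball confusable. A volume bound always gives $D\le d$, so $D=d$.

Now let $F$ be a subspace of finite dimension $m$, with $1\le m<d$. At $x$, answer uniformly in an $(m+1)$-dimensional subspace containing $F$ and $x$. This makes $F$ confusable if $p\le\sigma_{m+1}$.

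Let $X$ be one coordinate of a uniform unit vector in $\mathbb R^{m+1}$. The variable $V=-\ln(1-X^2)$ has density proportional to $e^{-mv/2}(1-e^{-v})^{-1/2}$. Its ratio to the density of $G^2/m$ is proportional to the increasing function $\sqrt{v/(1-e^{-v})}$. Hence, whenever $m\ell\le z_p^2$,

$$2\sigma_{m+1}=\Pr(V\ge\ell)\ge\Pr(G^2\ge m\ell)\ge2p.$$

This gives $D\ge m$. If $m=d-1$ qualifies, it gives $D=d$. ∎

### 6.2 Limits on the Liar

**Lemma 8.** *If $\theta\le1/100$, then $D\le4\ln(1/p)/\ln(1/\theta)$.*

*Proof.* Take a finite confusable set in the ball of radius $r$ about $c$. Some answer $u$ at $c$ is correct for a fraction $p$ of it. Each of these points is within $r\sin\theta$ of a point $c+tu$ with $0\le t\le r$.

Choose a unit vector $v\perp u$. At $c+rv$, one answer is correct for a fraction $p$ of the retained points. For any two of those, the corresponding parameters $t,t'$ satisfy

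$$|\arctan(t/r)-\arctan(t'/r)|\le4\theta.$$

Thus $|t-t'|\le8\theta r$, and the two points are within $10\theta r\le\sqrt\theta\,r$ of each other. A fraction $p^2$ of the set lies in a ball of radius $\sqrt\theta\,r$. Iterate as in Lemma 1. ∎

The liar may use a different distribution at each query. The next lemma shows that, on a set of nearly full dimension, one distribution serves at all points.

**Lemma 9.** *Let $0<s<D$, $0<\kappa<1$ and $0<\eta\le1/2$. There are a finite $\eta$-separated set $S'$ in the unit ball, with $|S'|\ge\frac12(2\eta)^{-s}$, and a distribution $\nu$ of answers such that*

$$\nu\{u:\langle u,\omega\rangle\ge\alpha-\kappa\}\ge p-\kappa\tag{3}$$

*for every $\omega=(y-x)/|y-x|$ with distinct $x,y\in S'$.*

*Proof.* By Weierstrass's theorem, there is a polynomial $g$ satisfying

$$\mathbf 1[t\ge\alpha-\kappa/2]\le g(t)\le\mathbf 1[t\ge\alpha-\kappa]+\kappa/2\qquad(-1\le t\le1).$$

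For a distribution $\nu$ of answers, let $\Phi(\nu)=(\mathbb E_\nu u^{\otimes i})_{i\le\deg g}$. This is a bounded affine map into a Hilbert space. Since $\langle u,\omega\rangle^i=\langle u^{\otimes i},\omega^{\otimes i}\rangle$, there is $\zeta>0$ such that, for all unit vectors $\omega$,

$$\|\Phi(\nu)-\Phi(\nu')\|^2\le\zeta\ \Longrightarrow\ |\mathbb E_\nu g(\langle u,\omega\rangle)-\mathbb E_{\nu'}g(\langle u,\omega\rangle)|\le\kappa/2.\tag{4}$$

Put $\eta'=\kappa\eta/4$, and choose $A>0$ with $N(\eta')e^{-A\zeta}\le1/2$.

For small $\epsilon$, take an $\epsilon$-separated confusable set $S$ in the unit ball with $|S|\ge\epsilon^{-D}$. For nonempty $T\subseteq S$, let $\nu_T$ minimize $\|\Phi\|$ among mixtures of the distributions $\pi_x$, $x\in T$. Write $m(T)=\|\Phi(\nu_T)\|^2$. The projection inequality for convex sets gives

$$\|\Phi(\nu_U)-\Phi(\nu_T)\|^2\le m(U)-m(T)\qquad(\emptyset\ne U\subseteq T).\tag{5}$$

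Maximize $|T|r^{-s}e^{Am(T)}$ over pairs $(T,r)$ such that $\epsilon\le r\le1$ and $T$ lies in a ball of radius $r$. The maximum is at least $\epsilon^{-D}$. Pairs with $r<\epsilon/\eta'$ have $|T|\le N(\eta')$ and hence value $O(\epsilon^{-s})$. For small $\epsilon$, the maximizer therefore has $\eta'r\ge\epsilon$.

Rescale its ball to the unit ball. By maximality, every nonempty $U\subseteq T$ lying in a ball of radius $t\in[\eta',1]$ satisfies

$$|U|\le t^se^{-A(m(U)-m(T))}|T|.\tag{6}$$

Choose a maximal $\eta'$-separated subset of $T$. It has at most $N(\eta')$ points. For each such point $x$, let $U_x$ be the part of $T$ within $\eta'$ of $x$. Call $x$ *good* if $m(U_x)-m(T)\le\zeta$. By (6), the sets $U_x$ for the other points cover at most half of $T$.

Let $S'$ be a maximal $\eta$-separated set of good points. Balls of radius $2\eta$ about $S'$ cover at least half of $T$. By (5) and (6), $|S'|\ge\frac12(2\eta)^{-s}$.

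Finally, take distinct $x,y\in S'$ and any $x'\in U_x$. The unit vector from $x'$ toward $y$ is within $2\eta'/\eta=\kappa/2$ of $\omega$. So $g(\langle u,\omega\rangle)$ has mean at least $p$ under $\pi_{x'}$, and therefore under $\nu_{U_x}$. By (4) and (5), its mean under $\nu=\nu_T$ is at least $p-\kappa/2$. This implies (3). ∎

We next weight the pairs of $S'$ so that their directions can be compared with those of an $s$-dimensional space.

**Lemma 10.** *Let $p\le1/2$ and $0<s<D$. Let $R>0$ have density proportional to $r^{s-1}e^{-r^2/2}$. There is a random variable $X\in[-1,1]$, independent of $R$, such that*

$$\Pr(|X|<\alpha)\le1-2p,\qquad \mathbb E\cos(\xi RX)\ge e^{-\xi^2/2}\quad\text{for all real }\xi.$$

*Proof.* Choose $s<s_1<s_2<D$ and $0<\kappa<\alpha$. Apply Lemma 9 with exponent $s_2$.

Fix $t>0$ and a unit vector $u$. Let $Z$ be a standard Gaussian vector in the span of $S'$ and $u$, and put

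$$F(Z)=\Big|\sum_{x\in S'}e^{it\langle Z,x\rangle}\Big|^2.$$

This function is even and nonnegative. Shifting the Gaussian gives

$$\mathbb EF(Z+\xi u)=e^{-\xi^2/2}\,\mathbb E\big[F(Z)\cosh(\xi\langle Z,u\rangle)\big]\ge e^{-\xi^2/2}\,\mathbb EF(Z).$$

Expanding both sides, we obtain

$$\sum_{x,y\in S'}e^{-t^2|x-y|^2/2}\cos(\xi t\langle u,y-x\rangle)\ge e^{-\xi^2/2}\sum_{x,y\in S'}e^{-t^2|x-y|^2/2}.\tag{7}$$

Draw $(x,y,t)$ from $S'\times S'\times(0,\eta^{-s_1/s}]$ with density proportional to $t^{s-1}e^{-t^2|x-y|^2/2}$. Independently draw $u$ from $\nu$. Integrating (7) gives

$$\mathbb E\cos(\xi t\langle u,y-x\rangle)\ge e^{-\xi^2/2}.\tag{8}$$

Before normalization, the pairs with $x=y$ have mass $|S'|\eta^{-s_1}/s$. The total mass is $\Omega(|S'|^2)$, as one sees by restricting to $t\le1$. Hence $\Pr(x=y)=O(\eta^{s_2-s_1})$, which tends to zero with $\eta$.

Condition on $x\ne y$, and put $X=\langle u,y-x\rangle/|y-x|$. Applying (3) to both orders of the pair gives

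$$\Pr(|X|<\alpha-\kappa)\le1-2p+2\kappa.$$

Given $x,y,u$, the variable $t|x-y|$ has the law of $R$ conditioned to lie below a cutoff. This cutoff is at least $\eta^{1-s_1/s}$, which tends to infinity.

Let $\eta,\kappa\to0$ along a sequence on which $X$ converges in distribution. The pair $(t|x-y|,X)$ converges to an independent pair $(R,X)$. The probability bound and (8) pass to the limit. ∎

**Lemma 11.** *If $p=1/2$, then $D\le1$. If $0.45\le p\le1/2$, then*

$$D\le\max\{2,\ 2500(1-2p)^2/\alpha^2\}.$$

*Proof.* Suppose that $1<s<D$, and take $R,X$ from Lemma 10. For $b>0$, let

$$H(b)=\mathbb E(1-R|X|/b)_+=\frac2\pi\int_{-\infty}^{\infty}\frac{\sin^2(b\xi/2)}{b\xi^2}\,\mathbb E\cos(\xi RX)\,d\xi.$$

The normal density exceeds $0.24$ on $[-1,1]$, so Lemma 10 gives

$$H(b)\ge\mathbb E(1-|G|/b)_+\ge0.24\min\{b,1\}.\tag{9}$$

For a positive integer $K$, we have $|\sin Kv|\le K|\sin v|$. The expectation inside the integral is nonnegative, and therefore

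$$H(Kb)\le KH(b).\tag{10}$$

Take $b=\alpha\sqrt s/K$. For a fixed $v\ge\alpha$, substituting $r=Kr'$ in the density of $R$ gives

$$\mathbb E\Big(1-\frac{Rv}{Kb}\Big)_+\ge K^se^{-s/2}\,\mathbb E\Big(1-\frac{Rv}{b}\Big)_+,$$

because $Kr'\le Kb/v\le\sqrt s$ throughout the range of integration. Split $H(b)$ according to whether $|X|<\alpha$, and use (10):

$$H(b)\le1-2p+e^{s/2}K^{-s}H(Kb)\le1-2p+e^{s/2}K^{1-s}H(b).$$

Since $s>1$, we can choose $K$ with $e^{s/2}K^{1-s}\le1/2$. Then (9) yields

$$1-2p\ge0.12\min\{\alpha\sqrt s/K,\ 1\}.$$

This is impossible when $p=1/2$. If $s\ge2$, we may take $K=6$. For $p\ge0.45$ the left side is at most $0.1$, so $\alpha\sqrt s\le50(1-2p)$. Let $s$ increase to $D$. ∎

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for all $2\le d\le\infty$, $0<\theta<\pi/2$ and $0<p\le p^*(\theta)$,*

$$c\min\{d,\Delta\}\le D\le C\min\{d,\Delta\}.$$

*In particular, $Q(\epsilon)$ is polylogarithmic in $1/\epsilon$ if and only if $p>p^*(\theta)$.*

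*Proof.* We use $\alpha^2\le\ell$ and the standard estimate $z_p^2\asymp\ln(1/p)$ for $p\le0.45$.

For the lower bound, first suppose that $z_p^2\ge\ell$. Lemma 7(c) gives $D\ge\min\{d,\Delta/3\}$. Otherwise $\Delta\le2$. If $\theta\ge\pi/6$, Lemma 7(a) gives $D\ge1$. If $\theta<\pi/6$, then $p\le1/4$ and $\Delta\asymp\ln(1/p)/\ln(1/\theta)$. The bound in Lemma 7(b) is then at least a constant times $\min\{1,\Delta\}$.

For the upper bound, we already have $D\le d$. If $p\le0.45$, Lemma 1 for $\theta>1/100$ and Lemma 8 for smaller angles bound $D$ by a constant times $\ln(1/p)/\ell$. This is at most a constant times $\Delta$.

If $p>0.45$, the hypothesis forces $\theta\ge\pi/4$, so $\ell\le2\alpha^2$. Also $1-2p=\Pr(|G|\le z_p)\le z_p$. Thus

$$\Delta\ge\frac12+\frac{(1-2p)^2}{2\alpha^2},$$

and Lemma 11 applies. The final assertion follows from Theorems 1 and 2. ∎

## 7. Evaluation and Implementation of the Scheme

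### 7.1 Exact Values of the Exponent

In several ranges, the preceding bounds identify the exponent itself.

**Theorem 4.**

*(a) If $p=1/2$ and $\theta\ge\pi/4$, then $D=1$ for every $2\le d\le\infty$.*

*(b) If $d<\infty$, then $D=d$ when $p\le\sigma_d$, and $D\le d-1$ otherwise.*

*(c) If $d=2$ and $\theta\ge\pi/8$, then*

$$D=\begin{cases}0,&p>p^*(\theta),\\1,&\theta/\pi<p\le p^*(\theta),\\2,&p\le\theta/\pi.\end{cases}$$

*(d) If $d=\infty$ and $\theta\ge\pi/4$, then $D\sim\ln(1/p)/\ln(1/\sin\theta)$ as $p\to0$.*

*Proof.* Part (a) follows from Lemmas 7(a) and 11.

The first half of (b) is Lemma 7(c). Suppose that $p>\sigma_d$ and $0<s<D$. Choose $\kappa>0$ so small that a cap $\{v:\langle u,v\rangle\ge\alpha-2\kappa\}$ has normalized measure less than $p-\kappa$. Take $S',\nu$ from Lemma 9. By averaging, some unit vector $v$ satisfies

$$\nu\{u:\langle u,v\rangle\ge\alpha-2\kappa\}<p-\kappa.$$

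By (3), no direction between points of $S'$ is within $\kappa$ of $v$ or $-v$. Projection onto $v^\perp$ is therefore injective on $S'$, and its image is $\kappa\eta/2$-separated. Hence $|S'|=O(\eta^{-(d-1)})$. Letting $\eta\to0$ gives $s\le d-1$.

For (c), note that $\sigma_2=\theta/\pi$, and that $p^*(\theta)=1/\lceil\pi/(2\theta)\rceil$ when $\theta\ge\pi/8$. Apply (b), Lemma 7(a) and Theorem 2.

Part (d) follows from Lemmas 1 and 7(c), since $z_p^2\sim2\ln(1/p)$. ∎

### 7.2 Learning without Knowing the Environment

Raghunath et al. require their learner to work without being told which kind of environment it faces. The same is possible here.

**Theorem 5.** *For each $d$ and $\delta\in(0,1)$, there is one learner, independent of $\theta$, $p$ and $\epsilon$, with the following property. In every environment of Section 2, with probability at least $1-\delta$, it meets the applicable upper bounds of Theorems 1 and 2 as $\epsilon\to0$.*

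*Proof.* Enumerate the rational parameter choices $(\theta',p',\rho,\gamma)$. Interleave the corresponding copies of the scheme, giving copy $i$ a fraction $2^{-i}$ of the queries and failure parameter $2^{-i}\delta$. Lemma 3 applies to every copy with $\theta'\ge\theta$ and $p'\le p$. All these copies succeed simultaneously with probability at least $1-\delta$.

For each $\eta$, Lemma 2 provides such a copy for which $N(\eta)$ has not increased and $\rho,\gamma$ are small enough for the proof of Theorem 1. The conditions of Lemma 5 are strict inequalities, so they also persist for suitable rational parameters. Interleaving slows each copy by only a constant factor. ∎

As an application, suppose that every answer is either correct or the exact reverse of a correct answer, and that an adversary chooses between the two at each query. Multiplying each answer by an independent random sign gives $p=1/2$. The point can thus be reached with $\epsilon^{-1-o(1)}$ queries for every $\theta<\pi/2$, even in infinite dimension. If $\theta<\pi/4$, nearly logarithmically many queries suffice. On the line, this environment can conceal all information.

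## 8. Conclusions

In two or more dimensions, a learner can overcome a lying majority without reversing its answers. We have found exactly when this is possible at polylogarithmic cost. In all other cases, the query exponent equals the growth exponent of the largest confusable sets, and we have determined it up to absolute constant factors.

The exact value of $D$ remains open in general. One natural question is whether the subspaces of Lemma 7(c) are asymptotically the liar's best choice as $\theta\to\pi/2$. In infinite dimension, this would give $D\sim z_p^2/\cos^2\theta$ for each $p<1/2$. Our $o(1)$ terms come from compactness and are not explicit, and we have not bounded the computation needed to find the tests.
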